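# Sharp Thresholds for Concavity of the Value of Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bayesian ranking and selection with independent normal priors, Frazier and Powell (2010) proved that the value of information is concave once every alternative is measured sufficiently often. We determine how often is sufficient. Let $q$ be the smallest positive prior probability with which an alternative is best. Concavity holds once the precision of the measurements exceeds that of the prior by a factor $(\frac12+o(1))\log(1/q)$. At twice this level a stronger property holds: the value of information coincides with its concave envelope, so a locally optimal allocation there is globally optimal. Both constants are best possible. In particular, with $M$ identical alternatives, equal allocation becomes exactly optimal when the precision ratio reaches $(1+o(1))\log M$. Both properties extend to every correlated normal prior, with explicit thresholds that are at most three times as large to leading order.

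*Key words:* value of information; ranking and selection; concave envelope; correlated beliefs

## 1. Introduction

A decision maker who may take measurements before choosing among several alternatives must first decide how to divide them. For example:

- A plant breeder divides a season's field plots among candidate varieties and then releases one.
- A retailer divides a week's web traffic among page designs and then adopts one.
- An engineer divides computer time among similar designs, where simulating one design also says something about the others.

These are ranking and selection (R&S) problems. They would be routine if the value of information were concave in the numbers of measurements. It is not, because a few noisy measurements rarely change the decision. We ask how much measurement it takes for this difficulty to disappear.

The decision-theoretic study of the value of information goes back to Howard (1966) and Raiffa and Schlaifer (1968). Radner and Stiglitz (1984) and Chade and Schlee (2002) show that nonconcavity near zero information is common. For a single source and finitely many states, Moscarini and Smith (2002) show that the marginal value eventually falls, and Keppo et al. (2008) give explicit formulas for two states. Baker (2022) approximates the demand for several sources when information is cheap.

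The closest work is Frazier and Powell (2010). Their Theorem 2 states that, for an independent normal prior, there is a vector $N^*$ such that the value of information is concave on $\{n: n_i\ge N_i^*\text{ for all }i\}$. The proof is by continuity, and they obtain the size of the threshold only in special cases, such as when one alternative is measured. Concavity on a region also does not compare allocations inside the region with those outside it, such as allocations that ignore some alternatives.

For identical alternatives, Ramírez-Ruiz and Moreno-Bote (2021) optimize over allocations that treat all measured alternatives equally. An extreme-value approximation leads them to a precision ratio of about $\log M$ for each of $M$ measured alternatives. Their evidence that unequal allocations do no better is numerical. Paes Leme et al. (2025) give approximation algorithms for a related problem in which variances, rather than samples, are budgeted.

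Our main result, Theorem 2, strengthens the theorem of Frazier and Powell in three ways. It gives an explicit threshold with the optimal leading constant. It shows that beyond a second threshold, also optimal to leading order, each tangent plane lies above the value of *every* allocation. It also covers correlated priors, including singular ones.

The proofs use several known tools. Differentiating in the covariance matrix is the usual route to Gaussian comparison inequalities (see Chatterjee 2005). We also use the variance bound of Brascamp and Lieb (1976), the displacement interpolation of McCann (1997), and a density bound due to Nazarov (2003). The new ingredient is Proposition 2, which bounds the second derivative of an expected maximum by its first derivative.

We formulate the problem in §2. Sections 3 and 4 treat a single uncertain alternative and identical alternatives, the two cases that show our constants to be sharp. Section 5 gives the general theorem, and §6 concludes. The longer proofs are in the appendix.

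## 2. The Ranking and Selection Problem

There are $M$ alternatives with unknown values $\theta\sim\mathcal N(\mu,\Sigma)$. Given $\theta$, measurements are independent, and those of alternative $i$ are $\mathcal N(\theta_i,\lambda_i)$ with $\lambda_i>0$ known. We take $n_i$ measurements of alternative $i$ and select the alternative with the largest posterior mean. Like Frazier and Powell, we allow any $n\in\mathbb R_+^M$.

Write $\theta_i=\mu_i+b_i^\top\xi$, where $\xi$ is standard normal in $\mathbb R^d$ and $d$ is the rank of $\Sigma$. The prior is *independent* if $\Sigma=\operatorname{diag}(\sigma_i^2)$. In that case each uncertain alternative has its own coordinate, with $b_i=\sigma_ie_i$, and $b_i=0$ for an alternative of known value. Define
$$P(n)=\sum_i\frac{n_i}{\lambda_i}b_ib_i^\top,\qquad C(n)=(I+P(n))^{-1},\qquad S(n)=I-C(n).$$
The posterior covariance of $\xi$ is $C(n)$, and its posterior mean has predictive distribution $\mathcal N(0,S(n))$. The value of information is therefore
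$$v(n)=G(S(n))-\max_i\mu_i,$$
where
$$G(S)=\mathbb E\,u(S^{1/2}\xi),\qquad u(z)=\max_i(\mu_i+b_i^\top z).$$

For $x>0$, let
$$\mathcal R(x)=\{n\in\mathbb R_+^M:P(n)\succeq xI\}.$$
This convex set consists of the allocations whose precision is at least $x$ times the prior precision in every direction. For an independent prior,
$$\mathcal R(x)=\{n: n_i\ge x\lambda_i/\sigma_i^2\text{ whenever }\sigma_i>0\}.$$
For any prior, $\mathcal R(x)$ contains the orthant $\{n:n_i\ge x\lambda_i/\sigma_*^2\text{ for all }i\}$, where $\sigma_*^2$ is the smallest positive eigenvalue of $\Sigma$.

We study two thresholds. The *concavity threshold* $x_c$ is the infimum of those $x$ for which $v$ is concave on $\mathcal R(x)$. The *envelope threshold* $x_e$ is the infimum of those $x$ for which every $n\in\mathcal R(x)$ satisfies
$$v(n')\le v(n)+\nabla v(n)^\top(n'-n)\qquad\text{for all }n'\in\mathbb R_+^M.\tag{1}$$
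Inequality (1) says that $v$ agrees at $n$ with its least concave majorant on $\mathbb R_+^M$. Clearly $x_c\le x_e$.

Call an alternative a *contender* if it has positive prior probability of being best, counting almost surely equal alternatives once. Only contenders affect $u$, although all alternatives may be measured. Let $m$ be the number of contenders. If $m=1$ then $v\equiv0$, so we assume $m\ge2$. Let $q_i$ be the prior probability that contender $i$ is best, and put
$$q=\min_iq_i,\qquad \ell=\log(1/q),\qquad \zeta=-\Phi^{-1}(q).$$
Here $\Phi$ is the standard normal distribution function, and $\varphi$ will denote its density. Note that $\log m\le\ell$, and that $\zeta^2=2\ell+O(\log\ell)$ as $q\to0$.

## 3. Measuring a Single Alternative

Suppose that one alternative is uncertain and the only other one is known. Then $\zeta$ is the gap between the prior means, measured in prior standard deviations. The formulas of Frazier and Powell for this case limit what a general theorem can say.

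**PROPOSITION 1.** *In this problem, $x_c\ge\zeta^2/4$ and $x_e\ge\zeta^2/2$.*

PROOF. Let $x=n\sigma^2/\lambda$ for the uncertain alternative. By Theorem 1 of Frazier and Powell (2010), $v$ is convex for $x\le\frac18(\zeta^2-1+\sqrt{\zeta^4+14\zeta^2+1})$, and hence for $x\le\zeta^2/4$. It is affine on no interval, being analytic, bounded, and nonconstant on $(0,\infty)$.

By their Proposition 4, $v(n)/n$ is strictly increasing for $x\le\frac14(\zeta^2-1+\sqrt{\zeta^4+6\zeta^2+1})$, and hence for $x\le\zeta^2/2$. But (1) with $n'=0$ says that the derivative of $v(n)/n$ is nonpositive. $\square$

Thus, for every $q$, there is a problem with $x_c\ge\frac12\ell-O(\log\ell)$ and $x_e\ge\ell-O(\log\ell)$.

## 4. The Homogeneous Case

Now let the prior be independent, with common mean, common variance $\sigma^2>0$, and common sampling variance $\lambda$. There is no gap between prior means, but each alternative must beat the best of $M-1$ rivals, and $q=1/M$. The same two constants appear.

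**THEOREM 1.** *There is an absolute constant $\kappa$ such that the following hold in the homogeneous case for all sufficiently large $M$.*

*(a) $|x_c-\frac12\log M|\le\kappa\log\log M$ and $|x_e-\log M|\le\kappa\log\log M$.*

*(b) Let $N>0$ and $x=N\sigma^2/(M\lambda)$. The equal allocation maximizes $v$ over $\{n\in\mathbb R_+^M:\sum_in_i\le N\}$ if $x\ge\log M+\kappa\log\log M$. It does not if $x\le\log M-\kappa\log\log M$.*

Frazier and Powell observed the paradox that it can pay to ignore some of a set of identical alternatives. Part (b) shows that the paradox ends at the budget $N\sim(\lambda/\sigma^2)M\log M$. This is the scale that Ramírez-Ruiz and Moreno-Bote (2021) found within their restricted family of allocations. Here the comparison is with all allocations.

The theorem also shows that eventual concavity is not enough for optimization. For $x$ between about $\frac12\log M$ and $\log M$, the equal allocation lies inside the region of concavity and is locally optimal by symmetry. It is nevertheless not globally optimal.

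## 5. The General Case

We now allow arbitrary means, variances, and correlations.

**THEOREM 2.** *For any normal prior, let*
$$\Lambda=\ell+2\log m.\tag{2}$$
*If the prior is independent, one may instead take*
$$\Lambda=\ell+\tfrac72\log(1+\ell)+14.\tag{3}$$
*Then:*

*(a) $v$ is concave on $\mathcal R(1+\Lambda/2)$.*

*(b) Inequality (1) holds at every $n\in\mathcal R(\Lambda+2\log(1+\Lambda)+4)$.*

For independent priors, part (a) gives Theorem 2 of Frazier and Powell with $N_i^*=(1+\Lambda/2)\lambda_i/\sigma_i^2$ for each uncertain alternative. Combining (3) with Proposition 1, the suprema over all independent priors with a given $q$ satisfy
$$\sup x_c=\tfrac12\log\tfrac1q+O\!\left(\log\log\tfrac1q\right),\qquad \sup x_e=\log\tfrac1q+O\!\left(\log\log\tfrac1q\right).$$

For correlated priors, (2) is at most $3\ell$, and it is $(1+o(1))\ell$ when $\log m=o(\ell)$. It does not involve the condition number of $\Sigma$. In problems of moderate size it is also smaller than (3). With 50 identical alternatives, for instance, it gives concavity when every $n_i\ge7\lambda/\sigma^2$.

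Part (b) gives a test for global optimality.

**COROLLARY 1.** *Let $n$ be a local maximum of $v$ over a convex set of allocations. If $n$ lies in the region of Theorem 2(b), then it is a global maximum over that set.*

PROOF. Local optimality gives $\nabla v(n)^\top(n'-n)\le0$ for every feasible $n'$. Apply (1). $\square$

Both parts of Theorem 2 come from the next inequality. We write $DG$ and $D^2G$ for the first and second derivatives of $G$.

**PROPOSITION 2.** *Let $0<\alpha\le1$, let $\alpha I\preceq S\preceq I$, and let $H$ be symmetric. With $\Lambda$ as in (2),*
$$D^2G(S)[H,H]\le\frac{\Lambda}{\alpha^2}\,DG(S)[H^2].\tag{4}$$
*If the prior is independent and $S$ and $H$ are diagonal, then (4) also holds with $\Lambda$ as in (3).*

Both sides of (4) are sums over pairs of alternatives that can tie for best. For a given pair, the ratio of the two contributions is at most logarithmic in the reciprocal of the likelihood of that tie. Some ties may be far less likely than $q$, and the main work is to show that their contribution is absorbed by the likelier ones.

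The sharpness described above is in the worst case. When the prior variances are equal, Theorem 2(a) is within a factor $2+o(1)$ of the truth in every instance.

**PROPOSITION 3.** *For an independent prior with equal variances, and arbitrary means and sampling variances,*
$$x_c\ge\zeta^2/8-3/4=\ell/4-O(\log\ell).$$

## 6. Conclusion

The amount of measurement that guarantees diminishing returns is governed by the prior probability $q$ of the least likely contender. For independent priors, a precision ratio of about $\frac12\log(1/q)$ makes the value of information concave, and twice that makes local optimality imply global optimality. Neither constant can be lowered.

Two questions remain. For correlated priors we have determined the worst-case thresholds only up to a factor of three, and we do not know whether the term $2\log m$ in (2) is needed at leading order. Also, our regions require the same precision ratio of every alternative, and in a particular problem some alternatives may need less.

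## Appendix. Proofs

Throughout, $\gamma$ is the standard normal measure on $\mathbb R^d$, $\varphi_d$ is its density, and $Z$ is a scalar standard normal variable. We use the standard bounds
$$z\,\Phi(-z)\le\varphi(z)\le(1+z^+)\,\Phi(-z).\tag{5}$$

### Derivative Expressions

For each contender $i$, let $K_i$ be the open convex polyhedron on which $\mu_i+b_i^\top z$ exceeds the corresponding value for every other contender. Then $\gamma(K_i)=q_i$. For distinct contenders, $b_{ij}=b_i-b_j$ is nonzero. Let $\nu_{ij}$ be the measure with density $\varphi_d/|b_{ij}|$ with respect to $(d-1)$-dimensional Hausdorff measure on $\overline K_i\cap\overline K_j$. Let $p_{ij}$ be its total mass, and put
$$A=\sum_{i<j}p_{ij}\,b_{ij}b_{ij}^\top.$$

**LEMMA 1.** *$G$ is nondecreasing in the positive semidefinite order and smooth on positive definite matrices. For symmetric $H$,*
$$DG(I)[H]=\tfrac12\operatorname{tr}(AH),\qquad D^2G(I)[H,H]=\tfrac14\sum_{i<j}\int\big[(z^\top Hb_{ij})^2-|Hb_{ij}|^2\big]\,d\nu_{ij}(z).$$

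PROOF. Monotonicity follows from Jensen's inequality, since $u$ is convex. Smoothness follows by differentiating the normal density.

The derivative of the $\mathcal N(0,S)$ density in the direction $H$ is obtained by applying $\frac12\sum_{a,b}H_{ab}\partial_a\partial_b$ to it. Move two spatial derivatives onto $u$, in the sense of distributions, and use $\nabla^2\varphi_d=(zz^\top-I)\varphi_d$. This gives
$$DG(I)[H]=\tfrac12\int\operatorname{tr}(H\nabla^2u)\,\varphi_d,\qquad D^2G(I)[H,H]=\tfrac14\int\operatorname{tr}\big(H\nabla^2u\,H(zz^\top-I)\big)\,\varphi_d.$$
The gradient of $u$ equals $b_i$ on $K_i$ and jumps by $b_{ij}$ across a face with unit normal $b_{ij}/|b_{ij}|$. Hence $\varphi_d\nabla^2u=\sum_{i<j}b_{ij}b_{ij}^\top\,\nu_{ij}$, and the formulas follow. $\square$

To differentiate at another matrix $S\succ0$, we use the *problem rescaled by $S$*, in which each $b_i$ is replaced by $S^{1/2}b_i$. It has the same contenders, its polyhedra are $S^{-1/2}K_i$, and its expected maximum is $\hat G(S')=G(S^{1/2}S'S^{1/2})$.

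For an independent prior with all $\sigma_i>0$, the measures $\nu_{ij}$ have a simple form. For $y\in\mathbb R$, put
$$z_i=\frac{y-\mu_i}{\sigma_i},\qquad f_i=\frac{\varphi(z_i)}{\sigma_i},\qquad F_i=\Phi(z_i),\qquad r_i=\frac{f_i}{F_i},\qquad F=\prod_iF_i.$$
Let $\sigma_{ij}=|b_{ij}|=(\sigma_i^2+\sigma_j^2)^{1/2}$. The line $y\mapsto(z_i,z_j)$ has speed $\sigma_{ij}/(\sigma_i\sigma_j)$. Therefore the level $y$ at which $i$ and $j$ tie is distributed under $\nu_{ij}$ as
$$f_if_j\prod_{l\ne i,j}F_l\;dy=r_ir_jF\,dy.\tag{6}$$
Let $\nu_i=\sum_{j\ne i}\nu_{ij}$ and $p_i=\sum_{j\ne i}p_{ij}$. Let $\psi_i(z)=\mathbb P\{\max_{j\ne i}\theta_j\le\mu_i+\sigma_iz\}$, so that $q_i=\mathbb E\psi_i(Z)$. Summing (6) over $j$ gives, for $g$ of polynomial growth,
$$\sigma_i\int g(z_i)\,d\nu_i=\mathbb E[g(Z)\psi_i'(Z)],\qquad\text{and in particular}\qquad\sigma_ip_i=\mathbb E[Z\psi_i(Z)].\tag{7}$$

### Proof of Proposition 2

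We need four lemmas. The first collects facts about convex sets. For $S=\alpha I$, its second part is a case of an inequality of Dafnis and Paouris (2017).

**LEMMA 2.** *Let $K$ be convex with $\gamma(K)>0$, and let $\bar z=\mathbb E[\xi\mid\xi\in K]$.*

*(a) $\operatorname{Cov}(\xi\mid\xi\in K)\preceq I$ and $|\bar z|^2\le2\log(1/\gamma(K))$.*

*(b) If $0<\alpha\le1$ and $\alpha I\preceq S\preceq I$, then $\gamma(S^{-1/2}K)\ge\gamma(K)^{1/\alpha}$.*

PROOF. (a) Brascamp and Lieb (1976) prove that multiplying a normal density by a log-concave function and renormalizing does not increase the variance of any linear functional. This gives the first claim. The second follows from
$$e^{|\bar z|^2}\le\mathbb E[e^{\bar z^\top\xi}\mid\xi\in K]\le e^{|\bar z|^2/2}/\gamma(K).$$

(b) Let $B=-\log S$, so that $0\preceq B\preceq\log(1/\alpha)I$. For $t\in[0,1]$, put $K^t=S^{-(1-t)/2}K$ and $g(t)=-\log\gamma(K^t)$. Differentiating the $\mathcal N(0,S^{1-t})$ density and applying (a) to $K^t$ gives
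$$-g'(t)=\tfrac12\,\mathbb E[\xi^\top B\xi-\operatorname{tr}B\mid\xi\in K^t]\le\log(1/\alpha)\,g(t).$$
Hence $g(0)\le g(1)/\alpha$. $\square$

The next lemma bounds $A$ from below in the direction $b_{ij}$, even if $i$ and $j$ almost never tie.

**LEMMA 3.** *For distinct contenders $i,j$ and any $w\in\mathbb R^d$,*
$$\frac{(w^\top b_{ij})^2}{|b_{ij}|}\le\frac2q\,w^\top Aw.$$

PROOF. Let $\rho_0$ and $\rho_1$ be the densities of $\gamma$ conditioned on $K_i$ and on $K_j$. We use the following results of Brenier (1991) and McCann (1997). There is a gradient $T$ of a convex function that carries $\rho_0$ to $\rho_1$. For $0<t<1$, the map $T_t(z)=(1-t)z+tT(z)$ is injective and carries $\rho_0$ to a density $\rho_t$. For each $0<t\le1$ and $\rho_0$-almost every $z$,
$$\rho_t(T_t(z))\det\big((1-t)I+t\nabla T(z)\big)=\rho_0(z),\qquad\nabla T(z)\succeq0.$$

Write $\delta(z)=|T(z)-z|$. Concavity of $\log\det$ gives, as in the transport proof of the Prékopa–Leindler inequality,
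$$\rho_t(T_t(z))\le\rho_0(z)^{1-t}\rho_1(T(z))^t\le q^{-1}\varphi_d(T_t(z))\,e^{-t(1-t)\delta(z)^2/2}.$$
We have $\sup_{\delta\ge0}\delta e^{-a\delta^2/2}=(ea)^{-1/2}$ for $a>0$, and $\int_0^1(et(1-t))^{-1/2}dt=\pi/\sqrt e<2$. Changing variables by the injective map $T_t$, we conclude that for every measurable $g\ge0$,
$$\int_0^1\!\!\int\delta(z)\,g(T_t(z))\,\rho_0(z)\,dz\,dt\le\frac2q\int g\,d\gamma.\tag{8}$$

Let $u_\epsilon$ be the convolution of $u$ with a smooth probability density supported in the ball of radius $\epsilon$. It is smooth and convex. For $z\in K_i$, put
$$B=\int_0^1\nabla^2u_\epsilon(T_t(z))\,dt,\qquad\beta=B(T(z)-z)=\nabla u_\epsilon(T(z))-\nabla u_\epsilon(z).$$
The Cauchy–Schwarz inequality for the form $B\succeq0$ gives
$$(w^\top\beta)^2\le(w^\top Bw)\,(T(z)-z)^\top\beta\le(w^\top Bw)\,\delta(z)\,|\beta|.$$
Apply (8) with $g=w^\top\nabla^2u_\epsilon w$. With the convention $0/0=0$,
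$$\int\frac{(w^\top\beta)^2}{|\beta|}\,\rho_0(z)\,dz\le\frac2q\int w^\top\nabla^2u_\epsilon w\,d\gamma.$$
As $\epsilon\to0$, the integral on the right tends to $w^\top Aw$, by integration by parts and uniform convergence of $u_\epsilon$. Since $K_i$ and $K_j$ are open, for almost every $z\in K_i$ we have $\beta=-b_{ij}$ once $\epsilon$ is small. Fatou's lemma completes the proof. $\square$

**LEMMA 4.** *For symmetric $H$, $D^2G(I)[H,H]\le(\ell+2\log m)\,DG(I)[H^2]$.*

PROOF. Put $w_{ij}=Hb_{ij}$ and
$$J=\sum_{i<j}p_{ij}|w_{ij}|^2=\operatorname{tr}(HAH)=2DG(I)[H^2].$$
If $J=0$, both sides of the claim vanish, so assume $J>0$.

Consider a pair with $p_{ij}>0$. Its face lies in a hyperplane. Let $z_0$ be the point of that hyperplane nearest the origin. Then $\nu_{ij}/p_{ij}$ is the standard normal law on the hyperplane, centered at $z_0$ and conditioned on a convex set of probability $p_{ij}|b_{ij}|/\varphi(|z_0|)$. By Lemma 2(a), its covariance is at most $I$, and the squared length of its mean is at most
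$$|z_0|^2+2\log\frac{\varphi(|z_0|)}{p_{ij}|b_{ij}|}=2\log\frac{\varphi(0)}{p_{ij}|b_{ij}|}.$$
Lemma 1 and concavity of the logarithm now give
$$D^2G(I)[H,H]\le\frac12\sum_{i<j:\,p_{ij}>0}p_{ij}|w_{ij}|^2\log\frac{\varphi(0)}{p_{ij}|b_{ij}|}\le\frac J2\log\left(\frac{\varphi(0)}J\sum_{i<j}\frac{|w_{ij}|^2}{|b_{ij}|}\right).$$
Applying Lemma 3 to each column of $H$ and adding, we get $|w_{ij}|^2/|b_{ij}|\le2J/q$. There are fewer than $m^2/2$ pairs, so the last logarithm is at most $\log(m^2/q)$. $\square$

**LEMMA 5.** *If the prior is independent and $H$ is diagonal, then*
$$D^2G(I)[H,H]\le\big(\ell+\tfrac72\log(1+\ell)+14\big)\,DG(I)[H^2].$$

PROOF. At most one contender has known value. If there is one, give it variance $\epsilon^2$ on a new coordinate and extend $H$ by zero. As $\epsilon\to0$, the probabilities $q_i$ converge to their original values. So do the derivatives of $G$, which are integrals of $u$ against a polynomial times a normal density. We may therefore assume that all $\sigma_i>0$. Order the alternatives so that $\mu_1\ge\dots\ge\mu_m$.

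Put $a_i=\sigma_iH_{ii}$ and
$$Q=\sum_{i<j}\int(a_iz_i-a_jz_j)^2\,d\nu_{ij},\qquad J=\sum_ia_i^2p_i,\qquad L=2\ell+7\log(1+\ell)+22.$$
By Lemma 1, $D^2G(I)[H,H]=(Q-J)/4$ and $DG(I)[H^2]=J/2$. It suffices to prove that $Q\le(L+6)J$.

Since $L\le22(1+\ell)$ and $22^{7/2}<e^{11}$, we have $L^{7/2}e^{-L/2}\le q$. Lemma 3 with $w=e_i$ gives $1/\sigma_{ij}\le2p_i/q$. Hence
$$\frac{e^{-L/2}}{\sigma_{ij}}\le2L^{-7/2}p_i\qquad\text{for all }i\ne j.\tag{9}$$
Let $k=\lceil\log_2(2/q)\rceil$, and note that $k\le L$.

*Step 1: pairs with both indices above $k$.* If $i>k$, at least $k$ other alternatives have mean at least $\mu_i$, so $\psi_i(0)\le2^{-k}\le q_i/2$. We use (7), the inequality $Z(\psi_i(Z)-\psi_i(0))\ge0$, and the positive correlation of increasing functions of $|Z|$. They give
$$\sigma_ip_i\ge\tfrac12\mathbb E\big[|Z|(\psi_i(|Z|)-\psi_i(0))\big]\ge\sqrt{2/\pi}\;\mathbb E(\psi_i(Z)-\psi_i(0))^+\ge\frac{q_i}{\sqrt{2\pi}}.$$
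For $z\ge0$ we have $z^2\varphi(z)/\Phi(z)\le2z^2\varphi(z)\le0.6$. For $z<0$, (5) gives $\varphi(z)/\Phi(z)\le1+|z|$, and $\mathbb E[Z^2(1+|Z|);Z<0]\le1.3$. Therefore
$$\int z_i^2r_i^2F\,dy=\frac1{\sigma_i}\mathbb E\left[Z^2\frac{\varphi(Z)}{\Phi(Z)}\psi_i(Z)\right]\le\frac{0.6\,q_i+1.3\,\psi_i(0)}{\sigma_i}\le4p_i.$$
Now apply $-2\sum_{k<i<j}c_ic_j\le\sum_{i>k}c_i^2$ with $c_i=a_iz_ir_i$, and integrate against $F\,dy$. By (6), these pairs contribute to $Q$ at most
$$\sum_{k<i<j}\int(a_i^2z_i^2+a_j^2z_j^2)\,d\nu_{ij}+4J.\tag{10}$$

*Step 2: the remaining pairs.* Let $i\le k$ and $j>i$, and put $R=z_i^2+z_j^2$. By Cauchy–Schwarz, $(a_iz_i-a_jz_j)^2$ is at most $R(a_i^2+a_j^2)$, and also at most $(1+z_i^2)(a_i^2+a_j^2z_j^2)$. Use the first bound when $R\le L$ and the second when $R>L$. In the second case, $z_j^2(1+z_i^2)\le(1+R)^2/4\le R^2$. Thus
$$(a_iz_i-a_jz_j)^2\le L(a_i^2+a_j^2)+a_i^2(1+z_i^2-L)^++a_j^2R^2\mathbf 1_{\{R>L\}}.$$
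Combining this with (10), in which we use $z^2\le L+(1+z^2-L)^+$, we obtain
$$Q\le(L+4)J+\sum_ia_i^2U_i+\sum_ja_j^2\sum_{i\le k,\ i<j}V_{ij},\tag{11}$$
where
$$U_i=\int(1+z_i^2-L)^+\,d\nu_i,\qquad V_{ij}=\int R^2\mathbf 1_{\{R>L\}}\,d\nu_{ij}.$$

*Step 3: $V_{ij}\le p_j/L$.* Let $\tau$ be arc length along the line $y\mapsto(z_i,z_j)$, measured from its point nearest the origin. Then $R\ge\tau^2$, and the measure (6) is at most $f_if_j\,dy=e^{-R/2}d\tau/(2\pi\sigma_{ij})$. Since $R^2e^{-R/4}$ decreases for $R\ge8$,
$$V_{ij}\le\frac{L^2e^{-L/4}}{2\pi\sigma_{ij}}\int e^{-\max(L,\tau^2)/4}\,d\tau\le\frac{L^2e^{-L/2}}{2\pi\sigma_{ij}}\left(2\sqrt L+\frac4{\sqrt L}\right)\le\frac{L^{5/2}e^{-L/2}}{2\sigma_{ij}}.$$
By (9), this is at most $p_j/L$.

*Step 4: $U_i\le p_i$.* Let $j$ have the smallest variance among the alternatives other than $i$.

Suppose first that $\sigma_j\le\sigma_i$. We have $\int\psi_i'=1$ and $\sup_z(1+z^2-L)^+\varphi(z)\le e^{-L/2}$. So (7) gives $U_i\le e^{-L/2}/\sigma_i$.

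Suppose instead that $\sigma_j>\sigma_i$. By (5), $\varphi(z)\le(1+\sqrt L)\Phi(-z)+\varphi(\sqrt L)$ for all $z$. The density of $\max_{l\ne i}\theta_l$ therefore satisfies a bound of Nazarov's type:
$$\sum_{l\ne i}f_l\prod_{h\ne i,l}F_h\le\frac1{\sigma_j}\left[(1+\sqrt L)\sum_{l\ne i}(1-F_l)\prod_{h\ne i,l}F_h+m\varphi(\sqrt L)\right]\le\frac{2+\sqrt L}{\sigma_j}.$$
Here the sum in brackets adds probabilities of disjoint events, and $m\varphi(\sqrt L)\le mq\le1$. The density just bounded equals $\psi_i'(z_i)/\sigma_i$. With $t=\sqrt{L-1}$, we also have
$$\mathbb E(1+Z^2-L)^+\le\frac2t\int_t^\infty z(z^2-t^2)\varphi(z)\,dz=\frac{4\varphi(t)}t\le e^{-L/2}.$$
So (7) gives $U_i\le(2+\sqrt L)e^{-L/2}/\sigma_j$.

In both cases $U_i\le\sqrt2(2+\sqrt L)e^{-L/2}/\sigma_{ij}$. This is at most $p_i$, by (9) and $L\ge22$.

Substituting Steps 3 and 4 into (11) and using $k\le L$ gives $Q\le(L+6)J$. $\square$

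PROOF OF PROPOSITION 2. By Lemma 2(b), the problem rescaled by $S$ has parameter $\hat\ell\le\ell/\alpha$. It is independent if the original prior is independent and $S$ is diagonal. Expressions (2) and (3) are increasing and concave in $\ell$ and nonnegative at $\ell=0$, so their values for the rescaled problem are at most $\Lambda/\alpha$.

Put $\hat H=S^{-1/2}HS^{-1/2}$. Lemma 4 or Lemma 5 gives
$$D^2G(S)[H,H]=D^2\hat G(I)[\hat H,\hat H]\le\frac\Lambda\alpha D\hat G(I)[\hat H^2]=\frac\Lambda\alpha DG(S)[HS^{-1}H].$$
Finally, $HS^{-1}H\preceq H^2/\alpha$ and $G$ is nondecreasing. $\square$

### Proof of Theorem 2

For an independent prior, all matrices below are diagonal, so Proposition 2 applies with either value of $\Lambda$.

(a) Let $x=1+\Lambda/2$. Consider a line segment in $\mathcal R(x)$, and denote derivatives along it by dots. Since $\ddot P=0$,
$$H:=\dot S=C\dot PC,\qquad\ddot S=-2HC^{-1}H\preceq-2(1+x)H^2.$$
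Proposition 2 applies with $\alpha=x/(1+x)$ and gives
$$\ddot v=D^2G(S)[H,H]+DG(S)[\ddot S]\le\left(\frac\Lambda{\alpha^2}-2(1+x)\right)DG(S)[H^2].$$
This is nonpositive, because $DG(S)[H^2]\ge0$ and $2\alpha^2(1+x)\ge2(x-1)=\Lambda$.

(b) Put
$$\bar c=2+\log(1+\Lambda),\qquad x=\Lambda+2\bar c,\qquad\eta=\frac\Lambda{1+\Lambda},\qquad\alpha=1-\frac{\bar c}{1+x}.$$
Then $\alpha^2(1+x)\ge1+x-2\bar c=1+\Lambda$.

Fix $n\in\mathcal R(x)$ and $n'\in\mathbb R_+^M$, and write $C=C(n)$ and $C'=C(n')$. By simultaneous diagonalization, there is an invertible matrix $W$, with columns $w_k$, such that
$$C=WW^\top,\qquad C'=W\operatorname{diag}(c')W^\top,\qquad c'\in(0,\infty)^d.$$
For an independent prior, take $W=C^{1/2}$. Both $WW^\top$ and $W^\top W$ are at most $I/(1+x)$.

For $c\in(0,\bar c]^d$, define
$$S_c=I-W\operatorname{diag}(c)W^\top,\qquad\Gamma(c)=G(S_c),\qquad\beta_k(c)=-\partial_k\Gamma(c)=DG(S_c)[w_kw_k^\top]\ge0.$$
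We have $\alpha I\preceq S_c\preceq I$. For $h\in\mathbb R^d$, the matrix $H=W\operatorname{diag}(h)W^\top$ satisfies $H^2\preceq W\operatorname{diag}(h)^2W^\top/(1+x)$. So Proposition 2 gives
$$h^\top\nabla^2\Gamma(c)\,h\le\eta\sum_kh_k^2\,\beta_k(c).\tag{12}$$

Change variables to $t_k=e^{-\eta(c_k-1)}$, which range over a box. Along a straight line in $t$ we have $\ddot c_k=\eta\dot c_k^2$, and (12) gives
$$\ddot\Gamma=\dot c^\top\nabla^2\Gamma\,\dot c-\eta\sum_k\dot c_k^2\,\beta_k\le0.$$
Thus $\Gamma$ is a concave function of $t$.

Let $\tilde c_k=\min(c_k',\bar c)$. Then $S(n')\preceq S_{\tilde c}$, while $S(n)=S_{\mathbf 1}$. Monotonicity of $G$ and concavity in $t$ give
$$v(n')-v(n)\le\Gamma(\tilde c)-\Gamma(\mathbf 1)\le\sum_k\beta_k(\mathbf 1)\,\frac{e^{-\eta(\tilde c_k-1)}-1}\eta.\tag{13}$$

We claim that $e^{-\eta(\tilde c_k-1)}\le1-\eta+\eta/c_k'$. If $c_k'\le\bar c$, then convexity of $1/c$ gives
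$$e^{-\eta(c_k'-1)}\le\frac1{1-\eta+\eta c_k'}\le1-\eta+\frac\eta{c_k'}.$$
If $c_k'>\bar c$, we use $\eta(\bar c-1)\ge\log(1+\Lambda)$, which is equivalent to $\Lambda\ge\log(1+\Lambda)$. It gives $e^{-\eta(\bar c-1)}\le1-\eta$, and the claim follows.

The right side of (13) is therefore at most
$$\sum_k\beta_k(\mathbf 1)\left(\frac1{c_k'}-1\right)=DG(S(n))\big[C(C')^{-1}C-C\big]=DG(S(n))\big[C(P(n')-P(n))C\big].$$
By the chain rule, this equals $\nabla v(n)^\top(n'-n)$. $\square$

### Proofs of Theorem 1 and Proposition 3

Both lower bounds on $x_c$ use the following criterion.

**LEMMA 6.** *Let the prior be independent with common variance $\sigma^2$, and let $n_j=x\lambda_j/\sigma^2$ for all $j$, where $x>0$. In the problem rescaled by $S(n)$, put $\bar z=\mathbb E[Z\psi_i(Z)]/\mathbb E\psi_i(Z)$ for some $i$. If $\bar z^2>4x+3$, then $v$ is not concave on $\mathcal R(x)$.*

PROOF. The rescaled problem has common standard deviation $s=\sigma\sqrt{x/(1+x)}$. Vary $x_i=n_i\sigma^2/\lambda_i$ alone. The $i$th diagonal entry of the argument of $\hat G$ is $\frac{x_i}{1+x_i}\cdot\frac{1+x}x$. Its first two derivatives at $x_i=x$ are $h=1/(x(1+x))$ and $-2xh^2$. By Lemma 1,
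$$\frac{\partial^2v}{\partial x_i^2}=\frac{h^2s^2}4\int(z_i^2-1-4x)\,d\nu_i.$$
By (7) and Jensen's inequality, the mean of $z_i$ under $\nu_i/p_i$ is
$$\frac{\mathbb E[(Z^2-1)\psi_i(Z)]}{\mathbb E[Z\psi_i(Z)]}\ge\bar z-\frac1{\bar z}>0.$$
Its second moment is thus at least $\bar z^2-2>1+4x$, so $\partial^2v/\partial x_i^2>0$. Increasing $x_i$ keeps the allocation in $\mathcal R(x)$. $\square$

PROOF OF THEOREM 1. Here $\ell=\log M$, so Theorem 2 with (3) gives the upper bounds in (a). At the equal allocation, the partial derivatives of $v$ are equal and nonnegative. Hence (1) at that allocation implies that it is optimal. This proves the first claim of (b).

For the lower bounds, let $\omega_M$ be the expected maximum of $M$ independent standard normals. Define $t$ by $\Phi(-t)=2\log M/(M-2)$. For large $M$ we have $t>0$, $t^2=2\log M-O(\log\log M)$, and $\Phi(t)^{M-2}\le M^{-2}$. Hence
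$$\omega_M\ge t-\int_{-\infty}^t\Phi^M\ge t-\frac{t+1}{M^2}.\tag{14}$$
Splitting the next integral at $t$, and using (5) and $\int\Phi(1-\Phi)\le1$, we also get
$$M(\omega_M-\omega_{M-1})=M\int\Phi^{M-1}(1-\Phi)\le\frac1M+\frac1t.\tag{15}$$

In Lemma 6 we have $\psi_i=\Phi^{M-1}$ and $\bar z=\omega_M$. So $x_c\ge(\omega_M^2-3)/4\ge\frac12\log M-O(\log\log M)$.

The equal allocation has value $\sigma\omega_M\sqrt{x/(1+x)}$. Dividing the same budget equally among $M-1$ alternatives gives value at least $\sigma\omega_{M-1}\sqrt{x'/(1+x')}$, where $x'=Mx/(M-1)$. The squared ratio of the second expression to the first is
$$\frac{(\omega_{M-1}/\omega_M)^2}{1-\frac1{M(1+x)}}>\frac{1-2(\omega_M-\omega_{M-1})/\omega_M}{1-\frac1{M(1+x)}}.$$
The equal allocation is therefore not optimal when
$$1+x\le\frac{\omega_M}{2M(\omega_M-\omega_{M-1})}.$$
By (14) and (15), the right side is at least $t^2/2-o(1)=\log M-O(\log\log M)$. This proves the second claim of (b). Inequality (1) must fail at these equal allocations, which gives the lower bound on $x_e$. $\square$

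PROOF OF PROPOSITION 3. In Lemma 6, let $i$ have the smallest prior mean, so that $q_i=q$. In the rescaled problem,
$$\psi_i(z)=\prod_{j\ne i}\Phi\big(z-(\mu_j-\mu_i)/s\big),\qquad s<\sigma.$$
Hence $\hat q=\mathbb E\psi_i(Z)\le q$.

The Gaussian isoperimetric inequality (Borell 1975) says that a polyhedron of normal measure $\hat q$ has Gaussian surface area at least $\varphi(\Phi^{-1}(\hat q))$. By (5), this is at least $\zeta\hat q$. The polyhedron on which $i$ wins in the rescaled problem has Gaussian surface area
$$\sum_{j\ne i}p_{ij}|b_{ij}|=\sqrt2\,s\,p_i=\sqrt2\,\hat q\,\bar z,$$
by (7). So $\bar z\ge\zeta/\sqrt2$, and Lemma 6 applies whenever $0<x<\zeta^2/8-3/4$. $\square$
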